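# High-Dimensional Teaching by Subset Selection. Herding and the Algorithmic Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher holds $n$ independent samples from $N(\theta_0,I_d)$ and passes $k$ of them to a learner, who averages them. The aim is to bring this average close to a target $\theta^*$. Ma, Nowak, Rigollet, Zhang and Zhu showed that very accurate subsets can exist, and asked how to compute them. We find the exact error attainable by stable, low-degree and one-pass teachers when $n$ is polynomial in $k$ and $k\log(n/k)/d\to\gamma\in(0,\infty)$. Errors are measured in units of $\sqrt{d/k}$.

(a) A batched form of herding runs in linear time and approaches an explicit error $\rho_{\rm alg}$. For large $\gamma$ this is about $1/\sqrt{8\gamma}$.

(b) No teacher does better if its selection is stable under noise of variance $k^{-o(1)}$. The same holds for polynomials of degree $k^{o(1)}$, and for one-pass teachers that store $k^{1+o(1)}$ examples. The proof gives a lower bound of the branching overlap gap type without assuming concentration of overlaps.

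(c) The best subset has strictly smaller error for every $\gamma$, and its error decays exponentially in $\gamma$.

## 1 Introduction

Our subject is the data selection problem
$$
(\Phi)\qquad \min\ \Big\|\frac1k\sum_{i\in S}x_i-\theta^*\Big\|\qquad\text{s.t.}\quad S\subseteq[n],\ |S|=k,
$$
where $x_1,\dots,x_n$ are independent $N(\theta_0,I_d)$ vectors. We call these vectors the pool and $k$ the budget. The average is the maximum likelihood estimator of a Gaussian mean, so $(\Phi)$ is the task of a teacher who knows $\theta_0$ and $\theta^*$ but can influence the learner only by discarding data. The case $\theta_0\ne\theta^*$ describes selection from a shifted source. Matching a mean is also a standard way to choose exemplars for a replay memory [RKSL17].

Ma et al. [MNR+18] introduced this teaching problem with $\theta_0=\theta^*$. For $d=1$ and fixed $k$ they proved that the optimal error is $n^{-k+o(1)}$. They posed two questions: whether teachers that improve on the whole sample exist, and how their subsets can be computed. For the second they proposed a mixed-integer program, observed that its running time grows quickly, and left this bottleneck open.

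Much more is now known about existence. Barak-Pelleg and Berend [BB26] treat other distributions and growing $k$. Hanneke et al. [HMSY25] consider worst-case pools, and Becchetti et al. [BCC+22] consider multidimensional subset sums. The pure noise model of Gamarnik and Zadik [GZ17] is $(\Phi)$ with a Gaussian target, and their second moment argument gives an optimum decaying like $\exp(-k\log n/d)$. The standard algorithm is herding [Wel09, CWS10], which repeatedly adds the point best aligned with the current residual. Its $O(1/k)$ guarantee in fixed dimension is far from this exponential decay. This leads to two questions.

> *How small an error can a teacher reach without searching through the subsets?*
> *Can a tractable method improve on herding?*

Unconditional lower bounds for random optimization problems are proved against restricted classes of algorithms, usually through the Overlap Gap Property [GS17, GJW24]. Low-degree polynomials are a common proxy for efficient computation. Their exact threshold is known in some special cases, such as independent sets [Wei22] and pure spherical spin glasses [Sel25].

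The branching Overlap Gap Property of Huang and Sellke [HS25] gives exact thresholds more generally, but it requires the overlaps of the algorithm to concentrate. A version for online algorithms determines their threshold in the largest submatrix problem [GL18, BGG25]. For balancing vectors by signs, a dense relative of $(\Phi)$, hardness is known without sharp constants [GKPX22, VV25]. We know of no earlier sharp algorithmic threshold for $(\Phi)$.

### Results

Let $r_0$ be the limit of $\sqrt{k/d}\,\|\theta_0-\theta^*\|$, and put $u_0=r_0\sqrt{8\gamma}$. Define
$$
\rho_{\rm alg}=\frac{u}{\sqrt{8\gamma}},\qquad\text{where } u>0 \text{ solves }\ (1-u)e^{u}=(1-u_0)e^{u_0-4\gamma}. \tag{1}
$$

(a) Batched herding reaches normalized error $\rho_{\rm alg}+\eta$ for every $\eta>0$. It is stable, needs only one pass, and can be approximated by low-degree polynomials.

(b) No teacher in any of these three classes reaches $\rho_{\rm alg}-\eta$. The whole pool has normalized error tending to $r_0$, and $\rho_{\rm alg}<r_0$ exactly when $u_0>1$. Hence the budget at which these teachers begin to improve on a shifted pool is, to first order,
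$$
k=\frac{d}{\|\theta_0-\theta^*\|\sqrt{8\log(n/k)}}.
$$

(c) The optimal error $\rho_{\rm opt}$ is always strictly below $\rho_{\rm alg}$. Better subsets therefore exist, and these teachers cannot find them.

### 1.1 On the Restrictions on the Teacher

We do not prove hardness for all polynomial-time algorithms. Our lower bounds are unconditional and allow unlimited running time, but they concern the three classes above. The stability requirement is mild: for each fixed $c>0$, noise of variance $k^{-c}$ should change only $o(k)$ of the selected examples on average.

### 1.2 Methods

We reveal the pool along a Brownian motion and follow the conditional probability that each example will be selected. Suppose this vector of probabilities moves in small steps, each spread over many directions. We show that committing to new examples then adds noise to the residual at a fixed rate, and that these examples can push the residual toward zero only at the rate herding achieves. The principle that small, nearly orthogonal steps force greedy behavior comes from [HS25].

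Stability alone does not provide such steps. A stable teacher may hesitate between a few unrelated subsets. We therefore also reveal a noisy copy of its output, as in the pinning arguments of [Eld20, EM22]. This spreads the steps over many directions, but could make them large.

The main new step is to choose the strength of this observation so that the steps remain small. At a suitable strength, the posterior squared error is proportional to an information density. Hypercontractivity then prevents that density from dropping abruptly.

**Organization.** Section 2 states the results. Section 3 develops the revealing process and the estimates that accompany it. Section 4 proves the main lower bound. Section 5 treats herding and one-pass teachers, and Section 6 treats the optimum. Section 7 lists open questions.

## 2 Model and the Main Results

Let $A$ be the $d\times n$ matrix with columns $(x_i-\theta_0)/\sqrt d$. Put $y=\sqrt{k/d}\,(\theta_0-\theta^*)$ and $\ell=\log(n/k)$. For $|S|=k$, the objective of $(\Phi)$ in units of $\sqrt{d/k}$ is
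$$
\operatorname{err}(S)=\big\|y+A\mathbf 1_S/\sqrt k\big\|.
$$
Throughout, $k\to\infty$ and, for constants $1<c_0\le C_0$,
$$
k^{c_0}\le n\le k^{C_0},\qquad k\ell/d\to\gamma\in(0,\infty),\qquad \|y\|\to r_0\in[0,\infty).
$$
In particular $d\asymp k\log k$. We write w.h.p. for "with probability tending to one".

Set $\kappa=\sqrt{2\gamma}$, and let $\rho(t)\ge0$ solve
$$
(\rho^2)'=1-2\kappa\rho,\qquad \rho(0)=r_0. \tag{2}
$$
The solution is unique because the right side decreases in $\rho^2$. It is positive for $t>0$, and $\rho(t)\sim\sqrt t$ near zero if $r_0=0$. With $u=2\kappa\rho$, the derivative of $(1-u)e^u$ is $-4\gamma(1-u)e^u$. Thus $\rho(1)=\rho_{\rm alg}$.

A *teacher* is a measurable map from $A$ and an independent random seed to a $k$-subset $S$. It may depend on $y$. Let $A'=(1-s)A+\sqrt{1-(1-s)^2}\,\tilde A$, where $\tilde A$ is an independent copy of $A$. Using the same seed on both inputs, define
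$$
\operatorname{Sens}(s)=\frac1k\,\mathbb E\,|S(A)\,\triangle\,S(A')|.
$$
If $\mathsf w_i$ is the squared $L^2$ norm of the degree-$i$ Hermite component of $\mathbf 1_S/\sqrt k$, then
$$
\operatorname{Sens}(s)=2\sum_i\big(1-(1-s)^i\big)\mathsf w_i. \tag{3}
$$
So $\operatorname{Sens}$ is nondecreasing on $[0,1]$. Our main result is the following.

**Theorem 2.1.** *For every $\eta>0$ there is $c>0$ such that, for all large $k$, every teacher with $\operatorname{Sens}(k^{-c})\le c$ satisfies*
$$
\mathbb P\big(\operatorname{err}(S)\le\rho_{\rm alg}-\eta\big)\le\eta.
$$

The proof is in Section 4. The next theorem, proved in Section 5, shows that the constant is sharp.

**Theorem 2.2.** *For every $\eta>0$ there is a deterministic teacher, using $O(nd)$ arithmetic operations, with $\operatorname{err}(S)\le\rho_{\rm alg}+\eta$ w.h.p. It satisfies $\operatorname{Sens}(k^{-c})\to0$ for every $c>0$.*

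To state the consequence for polynomials, we need to resize sets. Given $S\subseteq[n]$, list its members by index and then its non-members by index. Let $[S]_k$ consist of the first $k$ entries. Changing one membership moves one entry of the list, so
$$
|[S]_k\triangle[S']_k|\le2|S\triangle S'|.
$$
A *polynomial teacher of order $D$* is given by a polynomial map $f:\mathbb R^{d\times n}\to\mathbb R^n$ of degree at most $D$ with $\mathbb E\|f(A)\|^2\le Dk$. It draws $\zeta$ uniformly from $[1/2,1]$ and outputs $[\{i:f_i(A)\ge\zeta\}]_k$.

**Corollary 2.3.** *Fix $\eta>0$.*

*(a) For some $c>0$ and all large $k$, every polynomial teacher of order $k^c$ has $\mathbb P(\operatorname{err}(S)\le\rho_{\rm alg}-\eta)\le\eta$.*

*(b) For every $c>0$, some polynomial teacher of order $k^c$ has $\operatorname{err}(S)\le\rho_{\rm alg}+\eta$ w.h.p.*

*Proof.* (a) Write $f=f(A)$ and $f'=f(A')$. The Hermite expansion gives $\mathbb E\|f-f'\|^2\le2sD^2k$. The threshold separates $f_i$ from $f_i'$ with probability at most $4|f_i-f'_i|\max(|f_i|,|f_i'|)$. By Cauchy–Schwarz, $\operatorname{Sens}(s)\le16D^{3/2}\sqrt s$. Take $c$ from Theorem 2.1, $s=k^{-c}$ and $D=k^{c/4}$.

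(b) Take the teacher of Theorem 2.2 for $\eta/2$, and let $f$ be the Hermite truncation of $\mathbf 1_S$ at degree $k^c$. Then $\mathbb E\|f\|^2\le k$, and (3) gives $\mathbb E\|f-\mathbf 1_S\|^2=o(k)$. The expected number of rounding mistakes is at most
$$
\mathbb E\Big[2\sum_{i\in S}|1-f_i|+4\sum_{i\notin S}f_i^2\Big]=o(k).
$$
By Lemma 3.1(b) below, the error changes by $o_P(1)$. ∎

A *one-pass teacher with memory $k'$* maintains sets $\mathcal S_i\subseteq\mathcal S_{i-1}\cup\{i\}$, with $\mathcal S_0=\emptyset$ and $|\mathcal S_i|\le k'$. It outputs a $k$-subset of $\mathcal S_n$. The set $\mathcal S_i$ may be any function of the seed and $x_1,\dots,x_i$. Such a teacher need not be stable.

**Theorem 2.4.** *Every one-pass teacher with memory $k^{1+o(1)}$ has $\operatorname{err}(S)\ge\rho_{\rm alg}-o_P(1)$. The teacher of Theorem 2.2 is one-pass with memory $2k$.*

For comparison we record the optimum, which follows from a standard moment calculation. Let $J(v)=(v-1-\log v)/2$ and
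$$
\rho_{\rm opt}^2=\min\big\{(r_0-x)^2+v:\ x\in\mathbb R,\ v>0,\ x^2/2+J(v)\le\gamma\big\}.
$$

**Proposition 2.5.** *The minimum of $\operatorname{err}(S)$ over $k$-subsets tends to $\rho_{\rm opt}$ in probability. Moreover, $\rho_{\rm opt}<\rho_{\rm alg}$.*

Taking $x=r_0$ shows that $\rho_{\rm opt}\le e^{-\gamma+r_0^2/2}$ whenever $r_0\le\kappa$. Table 1 illustrates the gap.

| $\gamma$ | $0.25$ | $1$ | $4$ | $10$ |
|---|---|---|---|---|
| $\rho_{\rm alg}$ | $0.595$ | $0.351$ | $0.177$ | $0.112$ |
| $\rho_{\rm opt}$ | $0.549$ | $0.229$ | $0.011$ | $2.8\times10^{-5}$ |

*Table 1: The two thresholds for $r_0=0$. A random subset has error tending to $1$.*

## 3 The Gradually Revealed Model

### 3.1 Preliminaries

Put $\bar\kappa=\sqrt{2k\ell/d}$, so that $\bar\kappa\to\kappa$. For $v,g\in\mathbb R^n$, define the *mass* of $v$ and the *excess* of $g$ by
$$
\mu(v)=\|v\|_1/\sqrt k,\qquad \operatorname{ex}(g)_i=\big(|g_i|-\sqrt{2\ell/d}\big)_+.
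$$
Then
$$
|\langle g,v\rangle|\le\bar\kappa\mu(v)+\langle\operatorname{ex}(g),|v|\rangle,\qquad
\|\operatorname{ex}(g)\|=\max_{\|v\|\le1}\{\langle g,v\rangle-\bar\kappa\mu(v)\}. \tag{4}
$$
The normal density satisfies $\varphi(\sqrt{2\ell}+z)\le e^{-\ell}\varphi(z)$ for $z\ge0$. Hence $\mathbb E\|\operatorname{ex}(g)\|^2\le k/d$ when $g\sim N(0,I_n/d)$.

Call a $d\times n$ matrix *standard* if its entries are independent $N(0,1/d)$. Call a probability *overwhelming* if it is $1-O(e^{-k^{3/4}})$. By Gaussian concentration, a $1$-Lipschitz function of independent $N(0,1/d)$ variables is within $k^{-1/8}$ of its mean with overwhelming probability. We write $G_C$ for the columns of $G$ indexed by $C$.

**Lemma 3.1.** *For a standard $G$, each of the following holds with overwhelming probability.*

*(a) For a fixed subspace $V\subseteq\mathbb R^d$, all unit $w\in V$ satisfy $\|\operatorname{ex}(G^\top w)\|\le\sqrt{\dim V/d}+2\sqrt{k/d}$.*

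*(b) All unit $w\in\mathbb R^d$ satisfy $\|\operatorname{ex}(G^\top w)\|\le2$, and all $v\in\mathbb R^n$ satisfy*
$$
\big(1-2\sqrt{k/d}\big)\|v\|-\bar\kappa\mu(v)\le\|Gv\|\le2\|v\|+\bar\kappa\mu(v).
$$

*(c) For a fixed $C$ with $|C|\le d$, the singular values of $G_C$ are within $\sqrt{|C|/d}+k^{-1/8}$ of $1$.*

*Proof.* Let $g\sim N(0,I_n/d)$ and $g'\sim N(0,I_d/d)$ be independent. For unit $w,w'$, and $v,v'$ in the unit ball,
$$
\|w\otimes v-w'\otimes v'\|^2\le\|w-w'\|^2+\|v-v'\|^2.
$$
The Sudakov–Fernique inequality holds for processes with equal means [Cha05]. Apply it to
$$
\langle w,Gv\rangle-\bar\kappa\mu(v)\qquad\text{and}\qquad\langle g',w\rangle+\langle g,v\rangle-\bar\kappa\mu(v).
$$
By (4), the supremum in (a) has mean at most $\sqrt{\dim V/d}+\sqrt{k/d}$. It is $1$-Lipschitz in $G$, which proves (a). Taking $V=\mathbb R^d$ and using (4) gives the upper bounds in (b).

Gordon's min–max inequality (see [TOH15]) gives, for every $z$,
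$$
\mathbb P\Big(\min_{\|v\|=1}\{\|Gv\|+\bar\kappa\mu(v)\}<z\Big)\le2\,\mathbb P\big(\|g'\|-\|\operatorname{ex}(g)\|\le z\big).
$$
Concentration now gives the lower bound in (b). Part (c) is the usual singular value bound [DS01]. ∎

In what follows, $\varepsilon$ is a sequence with $\varepsilon\to0$ and $\varepsilon\ge(\log k)^{-1/6}$. Thus $\sqrt{k/d}=O(\varepsilon^3)$. The next lemma allows $C$ to depend on $G$, at the cost of a correction whose Frobenius norm is only logarithmic.

**Lemma 3.2.** *With overwhelming probability, a standard $G$ has the following property. For every $C$ with $|C|\le\varepsilon^3d$ there is a matrix $H_C$, measurable in $G$, with $\|H_C\|_F\le\log k$ and*
$$
\|G(a+b)\|\ge(1-6\varepsilon)\|a+b\|-6\bar\kappa\mu(b)-\|H_Ca\|
$$
*for all $a$ supported in $C$ and $b$ supported outside $C$.*

*Proof.* Let $\mathcal A_C$ be the closed set of matrices $G'$ satisfying, for all such $a$ and $b$,
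$$
(1-\varepsilon)\|a\|\le\|G'a\|\le2\|a\|,\qquad
|\langle G'a,G'b\rangle|\le\|G'a\|\big(\bar\kappa\mu(b)+\varepsilon\|b\|\big).
$$
Apply Lemma 3.1(c) to $G_C$. Then condition on $G_C$, and apply Lemma 3.1(a) to the other columns with $V$ the range of $G_C$. This shows that $\mathbb P(G\in\mathcal A_C)\ge1/2$.

By Gaussian isoperimetry, the Frobenius distance from $G$ to $\mathcal A_C$ exceeds $\sqrt{\log k}$ with probability at most $e^{-d(\log k)/2}$. There are $e^{o(d\log k)}$ sets $C$. So with overwhelming probability every $C$ admits a decomposition
$$
G=G'+E,\qquad G'\in\mathcal A_C,\qquad\|E\|_F^2\le\log k.
$$
Choose it measurably, and assume also that $G$ satisfies Lemma 3.1(b).

Write $N=\|a+b\|$. We have
$$
\begin{aligned}
\|G'a\|^2+\|Gb\|^2&\ge(1-2\varepsilon)N^2-2\bar\kappa\mu(b)N,\\
|\langle G'a,Gb\rangle|&\le2N\big(\bar\kappa\mu(b)+\varepsilon N\big)+N\|E^\top G'a\|.
\end{aligned}
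$$
For nonnegative numbers,
$$
X^2\ge N^2-NP\quad\Longrightarrow\quad X\ge N-P. \tag{5}
$$
Therefore $\|G'a+Gb\|\ge(1-6\varepsilon)N-6\bar\kappa\mu(b)-2\|E^\top G'a\|$. Replacing $G'a$ by $Ga$ costs at most $\|Ea\|$. Let $H_C$ stack $\sqrt2E_C$ on top of $2\sqrt2E^\top G'_C$. Its squared Frobenius norm is at most $34\log k$. ∎

The last preliminary lemma is deterministic. It compares a walk with the solution of (2).

**Lemma 3.3.** *Let $R_0,\dots,R_m\in\mathbb R^d$ and $\Delta_j=R_{j+1}-R_j$. Suppose $p_j,q_j,\sigma_j\ge0$ satisfy*
$$
\langle R_j,\Delta_j\rangle\ge-p_j\|R_j\|,\qquad\|\Delta_j\|\ge\sigma_j-q_j.
$$
*Let $T=\sum_j\sigma_j^2>0$, and suppose that*
$$
\|R_0\|\ge r_0-\eta,\qquad\sum_j\sigma_j(p_j+q_j)\le\eta,\qquad
\sum_{i\ge j}p_i\le\kappa\sum_{i\ge j}\sigma_i^2+\eta\ \text{ for all } j.
$$
*Then $\|R_m\|\ge\rho(T)-2\eta-\eta/\rho(T)$.*

*Proof.* We first claim that
$$
\|R_{j+1}\|^2\ge(\|R_j\|-p_j)_+^2+(\|\Delta_j\|-p_j)_+^2. \tag{6}
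$$
This is clear if $\langle R_j,\Delta_j\rangle\ge0$. Otherwise $x=-\langle R_j,\Delta_j\rangle/\|R_j\|$ lies in $(0,\min(p_j,\|\Delta_j\|)]$. Then (6) follows from $\|R_{j+1}\|^2=(\|R_j\|-x)^2+\|\Delta_j\|^2-x^2$.

On $[0,T]$ define
$$
\omega(t)=\frac1{\rho(T)}\exp\Big(-\kappa\int_t^T\frac{dz}{\rho(z)}\Big),\qquad\chi=\omega\rho.
$$
By (2), $(\chi^2)'=\omega^2$ and $(\chi\rho)'=\omega-\kappa\chi$. In particular, $\chi$ increases to $\chi(T)=1$.

Put $\tau_j=\sum_{i<j}\sigma_i^2$, $\chi_j=\chi(\tau_j)$ and $\xi_j=(\chi_{j+1}^2-\chi_j^2)^{1/2}$. Cauchy–Schwarz and (6) give
$$
\chi_{j+1}\|R_{j+1}\|\ge\chi_j(\|R_j\|-p_j)+\xi_j(\sigma_j-q_j-p_j).
$$
Since $\xi_j^2=\int_{\tau_j}^{\tau_{j+1}}\omega^2$, we have $\xi_j\le\sigma_j/\rho(T)$ and $\xi_j\sigma_j\ge\int_{\tau_j}^{\tau_{j+1}}\omega$. Summation by parts gives
$$
\sum_j\chi_jp_j\le\kappa\Big(T\chi(0)+\int_0^T(T-t)\,d\chi(t)\Big)+\eta=\kappa\int_0^T\chi+\eta.
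$$
Summing over $j$, we obtain
$$
\|R_m\|\ge\chi(0)r_0+\int_0^T(\omega-\kappa\chi)-2\eta-\eta/\rho(T).
$$
The first two terms add up to $\chi(T)\rho(T)=\rho(T)$. ∎

### 3.2 A stable teacher decides in small steps

Consider a sequence of teachers with $\operatorname{Sens}(s)\to0$ for some $s=k^{-o(1)}$. By monotonicity we may assume $s\le1/\log k$. Set
$$
\varepsilon=\Big(\frac{\log(1/s)}{\log k}\Big)^{1/6},\qquad m=1+\lceil\varepsilon^{-1}\log(1/s)\rceil.
$$
Let $t_j=1-(1-\varepsilon)^j$ for $j<m$, let $t_m=1$, and write $\delta_j=t_{j+1}-t_j$. For large $k$,
$$
1-t_{m-1}\le s,\qquad\delta_j\le\varepsilon,\qquad\sum_j\sqrt{\delta_j}\le3/\sqrt\varepsilon,\qquad m\le2\varepsilon^5\log k. \tag{7}
$$

Realize $A$ as the endpoint $A_1$ of a matrix Brownian motion $A_t$, whose entries have variance $t/d$. Let $\mathcal F_j$ be generated by the seed and $A_{t_0},\dots,A_{t_j}$. Put
$$
F=\mathbf 1_S/\sqrt k,\qquad Z_\nu=\nu F+B_\nu,
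$$
where $B$ is an independent standard Brownian motion in $\mathbb R^n$.

**Proposition 3.4.** *There is a deterministic $\lambda\in[k^{1/4},k^{1/2}]$ with the following property. Let $\mathcal G_j=\mathcal F_j\vee\sigma(Z_\lambda)$, $M_j=\mathbb E[F\mid\mathcal G_j]$ and $\Sigma_j=\operatorname{Cov}(F\mid\mathcal G_j)$. Then*
$$
\text{(a)}\ \ \max_j\mathbb E\|\Sigma_j\|_{\rm op}\le k^{-1/10},\qquad\qquad
\text{(b)}\ \ \max_j\|M_{j+1}-M_j\|=o_P(1).
$$

*Proof.* **Choice of $\lambda$.** Let $M_j(\nu)$ and $\Sigma_j(\nu)$ be the mean and covariance of $F$ given $\mathcal F_j$ and $Z_\nu$. We use two standard facts about this observation process [EM22]. The mean $M_j(\nu)$ is a martingale in $\nu$, and
$$
\frac d{d\nu}\mathbb E\|M_j(\nu)\|^2=\mathbb E\|\Sigma_j(\nu)\|_F^2.
$$
Thus $\Psi(\nu)=\sum_{j<m}\mathbb E\|M_j(\nu)\|^2$ is nondecreasing, with values in $[0,m]$.

The points $\lambda_i=k^{1/4}\varepsilon^{-i}$ cut out $\lfloor\log k/(4\log(1/\varepsilon))\rfloor$ intervals inside $[k^{1/4},k^{1/2}]$. By (7), one of them has
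$$
\Psi(\lambda_{i+1})-\Psi(\lambda_i)=O\big(\varepsilon^5\log(1/\varepsilon)\big)=o(1). \tag{8}
$$
Choose $\lambda\in[\lambda_{i+1}/2,\lambda_{i+1}]$ with $\Psi'(\lambda)\le2m/\lambda_{i+1}\le k^{-1/5}$. This proves (a). Note that $\lambda_i\le2\varepsilon\lambda$.

**Information and squared error.** Define
$$
\Lambda(z)=e^{\langle z,F\rangle-\lambda\|F\|^2/2},\qquad
\Lambda_j(z)=\mathbb E[\Lambda(z)\mid\mathcal F_j],\qquad
I_j=\log\frac{\Lambda(Z_\lambda)}{\Lambda_j(Z_\lambda)}.
$$
With $\nu$ in place of $\lambda$, Itô's formula gives $d\log\Lambda_j=\langle M_j(\nu),dZ_\nu\rangle-\frac12\|M_j(\nu)\|^2d\nu$. The same holds for $\Lambda$, with $F$ in place of $M_j(\nu)$. Hence
$$
I_j=\frac12\int_0^\lambda\|F-M_j(\nu)\|^2d\nu+\int_0^\lambda\langle F-M_j(\nu),dB_\nu\rangle. \tag{9}
$$

We have $\|F-M_j(\nu)\|\le2$. So the second moments of the $m$ stochastic integrals sum to at most $4m\lambda=o(\lambda^2)$, and the range $\nu\le\lambda_i$ contributes $O(\varepsilon\lambda)$ to the first integral. By (8) and the martingale property,
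$$
\sum_{j<m}\mathbb E\,\frac1\lambda\int_{\lambda_i}^\lambda\|M_j(\nu)-M_j\|^2d\nu=o(1).
$$
It follows that
$$
\max_{j<m}\Big|\frac{2I_j}\lambda-\|F-M_j\|^2\Big|=o_P(1). \tag{10}
$$

**The information has no large drops.** Let $j\le m-2$. Given $\mathcal F_j$, the standardized increments over $[t_j,t_{j+1}]$ and $[t_j,1]$ have correlation $\sqrt\varepsilon$. Nelson's hypercontractive inequality [Nel73] says that conditional expectation between such Gaussian vectors is a contraction from $L^{1+\varepsilon}$ to $L^2$.

Apply it to $\phi_z=\Lambda(z)/\Lambda_j(z)$. This is the density of the future given $\mathcal F_j$ and $Z_\lambda=z$, relative to its law given $\mathcal F_j$. Evaluating at $z=Z_\lambda$,
$$
\begin{aligned}
\mathbb E[e^{I_j-I_{j+1}}\mid\mathcal G_j]
&=\mathbb E\big[\mathbb E[\phi_z\mid\mathcal F_{j+1}]^2\mid\mathcal F_j\big]\\
&\le\mathbb E[\phi_z^{1+\varepsilon}\mid\mathcal F_j]^{2/(1+\varepsilon)}
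=\mathbb E[e^{\varepsilon I_j}\mid\mathcal G_j]^{2/(1+\varepsilon)}.
\end{aligned}
$$
By (9), $\mathbb Ee^{\varepsilon I_j}\le e^{4\varepsilon\lambda}$. Markov's inequality bounds the last expression by $e^{10\varepsilon\lambda}$, except with probability $e^{-\varepsilon\lambda}$. A second application gives
$$
\mathbb P(I_j-I_{j+1}>11\varepsilon\lambda)\le2e^{-\varepsilon\lambda}.
$$
A union bound and (10) now show that $\|F-M_j\|^2-\|F-M_{j+1}\|^2\le o_P(1)$, uniformly in $j\le m-2$.

This difference equals
$$
\|M_{j+1}-M_j\|^2+2\langle F-M_{j+1},M_{j+1}-M_j\rangle.
$$
By (a), the second moments of these inner products sum to at most $4mk^{-1/10}$. This proves (b) for $j\le m-2$.

For the last step, two independent continuations of $A_{t_{m-1}}$ have correlation $t_{m-1}\ge1-s$. Therefore
$$
\mathbb E\|F-M_{m-1}\|^2\le\mathbb E\big\|F-\mathbb E[F\mid\mathcal F_{m-1}]\big\|^2\le\tfrac12\operatorname{Sens}(s)\to0.
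$$
Since $M_m=F$, the proof is complete. ∎

## 4 Proof of Theorem 2.1

If the theorem failed, a diagonal argument would give a subsequence of teachers violating its conclusion and satisfying $\operatorname{Sens}(s)\to0$ for some $s=k^{-o(1)}$. It therefore suffices to prove $\operatorname{err}(S)\ge\rho_{\rm alg}-o_P(1)$ in the setting of Section 3.2. We construct a walk from $y$ to $y+AF$ and verify the hypotheses of Lemma 3.3.

### 4.1 The walk

Each $M_j$ has mass $1$ and entries in $[0,1/\sqrt k]$. Set $\beta=1/(\varepsilon^4\log k)$, so that $\beta\le\varepsilon^2$ and $m\beta\le2\varepsilon$. Let $C_j$ collect the examples whose probability of selection has reached $\beta$:
$$
C_j=\Big\{i:\max_{j'\le j}(M_{j'})_i\ge\beta/\sqrt k\Big\}.
$$
Doob's maximal inequality gives $\mathbb E|C_m|\le k/\beta=O(\varepsilon^4d)$. Hence $|C_m|\le\varepsilon^3d$ w.h.p.

With products taken coordinatewise, define
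$$
h_j=M_j\mathbf 1_{C_j},\qquad R_j=y+A_{t_j}h_j.
$$
Then $R_0=y$, $h_m=F$ and $\|R_m\|=\operatorname{err}(S)$. Split $v_j=h_{j+1}-h_j$ into its old and new coordinates:
$$
v_j=a_j+b_j,\qquad a_j=(M_{j+1}-M_j)\mathbf 1_{C_j},\qquad b_j=M_{j+1}\mathbf 1_{C_{j+1}\setminus C_j}.
$$
Write $A_{t_j}=\sqrt{t_j}\,G_j$ and $A_{t_{j+1}}-A_{t_j}=\sqrt{\delta_j}\,W_j$, with $G_0=0$. The steps of the walk are
$$
\Delta_j=\sqrt{t_j}\,G_jv_j+\sqrt{\delta_j}\,W_jh_{j+1}. \tag{11}
$$

W.h.p. all $W_j$, and all $G_j$ with $j\ge1$, satisfy Lemmas 3.1(b) and 3.2. In particular,
$$
\|(G_j)_{C_j}\|_{\rm op}\le2+\bar\kappa\sqrt{|C_j|/k}\le\sqrt{\log k},\qquad
\|(G_j)_{C_j}\|_F\le3\sqrt{\varepsilon^3d}. \tag{12}
$$

### 4.2 Three estimates

**Lemma 4.1.** *If $H_j$ are $\mathcal G_j$-measurable matrices with $\max_j\|H_j\|_F\le\log k$ w.h.p., then $\sum_j\|H_ja_j\|=o_P(1)$.*

*Proof.* Replace $H_j$ by zero when its norm is too large. Since $\operatorname{Cov}(M_{j+1}\mid\mathcal G_j)\preceq\Sigma_j$, we have $\mathbb E\|H_ja_j\|^2\le(\log k)^2k^{-1/10}$. There are at most $\log k$ terms. ∎

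**Lemma 4.2.** *If $e_j\ge0$ are $\mathcal G_j$-measurable vectors with $\max_j\|e_j\|\le2$ w.h.p., then $\sum_j\langle e_j,b_j\rangle=o_P(1)$.*

*Proof.* As before, we may assume that the bound always holds. Let $\bar b_j=\mathbb E[b_j\mid\mathcal G_j]$. Coordinatewise, $0\le\bar b_j\le M_j\mathbf 1_{C_j^c}\le\beta/\sqrt k$. Thus $\|\bar b_j\|^2\le\beta\mu(\bar b_j)$. Also,
$$
\sum_j\mathbb E\mu(\bar b_j)=\sum_j\mathbb E\mu(F\mathbf 1_{C_{j+1}\setminus C_j})\le1.
$$
Hence $\mathbb E\sum_j\langle e_j,b_j\rangle\le2\sum_j\mathbb E\|\bar b_j\|\le2\sqrt{m\beta}\to0$. ∎

The third estimate shows that $W_j$ still behaves like fresh noise, although $Z_\lambda$ carries information about it. Let $w_j$ and $\hat h_j$ be the unit vectors in the directions of $R_j$ and $h_j$, with a fixed unit vector used for zero. Put
$$
g_j=W_j^\top w_j,\qquad g_j'=W_j\hat h_j,\qquad u_j=g'_j/\|g'_j\|.
$$

**Lemma 4.3.** *W.h.p., for every $j<m$ we have $\|(W_j)_{C_j}\|_{\rm op}\le2$ and $\|g_j'\|\ge1-\varepsilon$, and each of*
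$$
\|(g_j)_{C_j}\|,\qquad\|\operatorname{ex}(g_j)\|,\qquad\|(G_j)_{C_j}^\top u_j\|,\qquad\|\operatorname{ex}(G_j^\top u_j)\|
$$
*is at most $\varepsilon$.*

*Proof.* Let $\mathbb Q$ be the law under which $Z_\lambda\sim N(0,\lambda I_n)$ is independent of the seed and the matrix path. Keep $C_j$, $h_j$ and $R_j$ as the same functions of $Z_\lambda$ and the past. Then $\operatorname{KL}(\mathbb P\|\mathbb Q)=\lambda/2$.

Under $\mathbb Q$, the matrix $W_j$ is standard and independent of $\mathcal G_j$. So $g_j\sim N(0,I_n/d)$ and $g'_j\sim N(0,I_d/d)$ are each independent of $\mathcal G_j$.

Let $\mathcal B$ be the event that, for some $j$, both $|C_j|\le\varepsilon^3d$ and (12) hold but an asserted bound fails. Each bound holds with overwhelming $\mathbb Q$-probability, for the following reasons.

- Lemma 3.1(c) controls $(W_j)_{C_j}$.
- Lemma 3.1(a) controls the two excesses, since $w_j$ is independent of $W_j$ and $u_j$ is independent of $G_j$.
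- Concentration gives $\|g'_j\|\ge1-2k^{-1/8}$ and $\|(g_j)_{C_j}\|\le\varepsilon^{3/2}+k^{-1/8}$.
- Concentration and (12) give $\|(G_j)_{C_j}^\top g'_j\|\le3\varepsilon^{3/2}+k^{-1/8}\sqrt{\log k}$.

Thus $\mathbb Q(\mathcal B)=O(me^{-k^{3/4}})$. Data processing for relative entropy yields
$$
\mathbb P(\mathcal B)\le\frac{\lambda/2+\log2}{\log(1/\mathbb Q(\mathcal B))}=O(k^{-1/4}).\qquad∎
$$

### 4.3 Comparison with herding

**Mass and variance.** Define $\sigma_j^2=t_j\|v_j\|^2+\delta_j\|h_j\|^2$. We have the identities
$$
\begin{aligned}
\|h_{j+1}\|^2-\|h_j\|^2&=\|v_j\|^2+2\langle h_j,a_j\rangle,\\
t_{j+1}\|h_{j+1}\|^2-t_j\|h_j\|^2&=\sigma_j^2+\delta_j\|v_j\|^2+2t_{j+1}\langle h_j,a_j\rangle,\\
\mu(h_{j+1})-\mu(h_j)&=\mu(b_j)+\langle\mathbf 1_{C_j},a_j\rangle/\sqrt k.
\end{aligned}
$$
By Lemma 4.1, the absolute values of the inner product terms sum to $o_P(1)$. The first identity gives $\sum_j\|v_j\|^2\le1+o_P(1)$. The other two then give, uniformly in $j$,
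$$
\sum_{i\ge j}\sigma_i^2=1-t_j\|h_j\|^2+o_P(1),\qquad
\sum_{i\ge j}\mu(b_i)=1-\mu(h_j)+o_P(1).
$$
The entries of $h_j$ are at most $1/\sqrt k$, so $\|h_j\|^2\le\mu(h_j)$. Consequently
$$
T=\sum_j\sigma_j^2=1+o_P(1),\qquad\sum_{i\ge j}\mu(b_i)\le\sum_{i\ge j}\sigma_i^2+o_P(1). \tag{13}
$$
Also $\|v_j\|\le\|M_{j+1}-M_j\|+\|M_j\mathbf 1_{C_j^c}\|$, and the last term is at most $\sqrt\beta$. Proposition 3.4(b) therefore gives
$$
\max_j\sigma_j=o_P(1). \tag{14}
$$

**The push toward zero.** Let $p_j=|\langle w_j,\Delta_j\rangle|$. By (4), (11) and Lemma 4.3, w.h.p. for all $j$,
$$
p_j\le|\langle w_j,G_ja_j\rangle|+\bar\kappa\mu(b_j)+\langle\operatorname{ex}(G_j^\top w_j),b_j\rangle+\sqrt{\delta_j}\,\big(2\varepsilon+\bar\kappa\mu(b_j)\big).
$$
The first terms sum to $o_P(1)$ by (12) and Lemma 4.1. The third terms do so by Lemma 4.2, and the fourth by (7) and (13). Hence, uniformly in $j$,
$$
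\sum_{i\ge j}p_i\le\kappa\sum_{i\ge j}\sigma_i^2+o_P(1). \tag{15}
$$

**The length of a step.** Write $\Delta_j=X+Y+Y'$, where
$$
X=\sqrt{t_j}\,G_jv_j,\qquad Y=\sqrt{\delta_j}\,\|h_j\|\,g'_j,\qquad Y'=\sqrt{\delta_j}\,W_jv_j.
$$
Let $H_j$ be the matrix of Lemma 3.2 for $G_j$ and $C_j$. Set it to zero if $j=0$ or if that lemma does not apply. By Lemmas 3.1(b), 3.2 and 4.3, w.h.p. for all $j$,
$$
\begin{aligned}
\|X\|&\ge\sqrt{t_j}\,\|v_j\|-6\varepsilon\|v_j\|-6\bar\kappa\mu(b_j)-\|H_ja_j\|,\\
\|Y\|&\ge\sqrt{\delta_j}\,\|h_j\|-\varepsilon\sqrt{\delta_j},\\
|\langle u_j,X\rangle|&\le2\varepsilon\|v_j\|+\bar\kappa\mu(b_j),\\
\|Y'\|&\le4\sqrt\varepsilon\,\|v_j\|+\bar\kappa\mu(b_j).
\end{aligned}
$$
Since $Y$ is parallel to $u_j$, (5) gives
$$
\|X+Y\|\ge(\|X\|^2+\|Y\|^2)^{1/2}-2|\langle u_j,X\rangle|.
$$
Thus $\|\Delta_j\|\ge\sigma_j-q_j$, where
$$
q_j=\big(9\bar\kappa\mu(b_j)+\|H_ja_j\|\big)+\big(\varepsilon\sqrt{\delta_j}+14\sqrt\varepsilon\,\|v_j\|\big).
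$$
The first brackets have sum $O_P(1)$, as do the $p_j$. The squares of the second brackets have sum $o_P(1)$. Using (14) for the former and Cauchy–Schwarz for the latter,
$$
\sum_j\sigma_j(p_j+q_j)=o_P(1). \tag{16}
$$

By (13), (15) and (16), Lemma 3.3 applies with $T=1+o_P(1)$ and $\eta=o_P(1)$. It gives $\operatorname{err}(S)=\|R_m\|\ge\rho(1)-o_P(1)$. ∎

## 5 Herding and One-Pass Teachers

*Proof of Theorem 2.2.* Fix an integer $L$, and split $[n]$ into $L$ consecutive blocks of size $n/L+O(1)$. Choose $\vartheta$ with $\mathbb P(N(0,1)\ge\vartheta)=k/n$, so that $\vartheta\sim\sqrt{2\ell}$. Starting from $R_0=y$, do the following for $j=0,\dots,L-1$.

1. Let $w_j=-R_j/\|R_j\|$, or a fixed unit vector if $R_j=0$.
2. Let $S_j$ contain the indices $i$ in the next block whose score $\langle w_j,x_i-\theta_0\rangle$ is at least $\vartheta$.
3. Set $R_{j+1}=R_j+A\mathbf 1_{S_j}/\sqrt k$.

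Output $S=[\bigcup_jS_j]_k$. This takes $O(nd)$ operations.

**Error.** Each block is independent of the direction used on it. Thus $|S_j|=k/L+O_P(\sqrt k)$, and the selected scores have mean $\vartheta+O(1)$. The component of the step along $w_j$ therefore tends to $\kappa/L$. Given the scores, the orthogonal component is $N(0,|S_j|I_{d-1}/(kd))$, and its squared norm tends to $1/L$. Hence $\|R_j\|\to\bar r_j$ in probability, where $\bar r_0=r_0$ and
$$
\bar r_{j+1}^2=\Big(\bar r_j-\frac\kappa L\Big)^2+\frac1L=\bar r_j^2+\frac{1-2\kappa\bar r_j}L+\frac{\kappa^2}{L^2}.
$$
This is a bounded Euler scheme for (2), with total perturbation $\kappa^2/L$. By Arzelà–Ascoli and uniqueness, $\bar r_L\to\rho(1)$ as $L\to\infty$. Resizing changes $O_P(\sqrt k)$ indices, so by Lemma 3.1(b) it changes the error by $o_P(1)$. Choose $L$ with $\bar r_L<\rho_{\rm alg}+\eta$.

**Stability.** Run the algorithm on $A$ and $A'$ with $s=k^{-c}$. Call a quantity *small* if it is at most $k^{-c'}$ w.h.p. for some $c'>0$. We have $w_0=w'_0$ and $R_0=R'_0$.

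Suppose $\|w_j-w_j'\|$ and $\|R_j-R_j'\|$ are small. Given the earlier blocks, the two scores of an example are standard normal with correlation $(1-s)\langle w_j,w'_j\rangle$. Since $n$ is polynomial in $k$, w.h.p. all these pairs differ by at most $k^{-c'}$ for some $c'>0$.

Every index in $S_j\triangle S_j'$ then has a score within $k^{-c'}$ of $\vartheta$. The expected number of such scores is $O(k^{1-c'}\sqrt\ell)$. So $|S_j\triangle S'_j|/k$ is small.

Lemma 3.1(b), applied to $A$ and $(A-A')/\sqrt{2s}$, now shows that $\|R_{j+1}-R'_{j+1}\|$ is small. Since $\bar r_{j+1}>0$, so is $\|w_{j+1}-w'_{j+1}\|$. By induction $|S\triangle S'|/k\to0$ in probability. It is at most $2$, so $\operatorname{Sens}(k^{-c})\to0$. ∎

*Proof of Theorem 2.4.* The teacher above needs to retain only the first $k$ examples of the pool and the first $k$ that it selects. This proves the second assertion.

For the first, fix $x>0$. At each time $i$, the memory $\mathcal S_i$ has at most $(ek'/k)^k=e^{o(d)}$ subsets $U$ of size at most $k$. For each of them, the direction $w$ of $y+A\mathbf 1_U/\sqrt k$ is independent of the later columns. By concentration, the restriction of $\operatorname{ex}(A^\top w)$ to indices above $i$ has norm at most $\sqrt{k/d}+x$, except with conditional probability $e^{-dx^2/2}$. A union bound makes this hold for all $i$ and $U$ w.h.p.

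Sort $S$ by index and cut it into $L$ consecutive groups of size $k/L+O(1)$. Let $U_j$ be the union of the first $j$ groups, and set $R_j=y+A\mathbf 1_{U_j}/\sqrt k$. The set $U_j$ was in memory when its last element arrived, and the next group arrives later.

Since $x$ is arbitrary, (4) and Lemma 3.1(b) allow us to take
$$
\sigma_j=L^{-1/2},\qquad p_j=\kappa/L+o_P(1),\qquad q_j=\kappa/L+o_P(1).
$$
Lemma 3.3 applies with $T=1$ and $\eta=2\kappa/\sqrt L+o_P(1)$. Let $L\to\infty$. ∎

## 6 The Optimization Problem $\Phi$

*Proof of Proposition 2.5.* Write $y=\|y\|\hat y$ with $\hat y$ a unit vector. For a fixed $S$, let $-x$ be the component of $A\mathbf 1_S/\sqrt k$ along $\hat y$, and let $v$ be the squared norm of its orthogonal part. These are independent, with large deviation rates $x^2/2$ and $J(v)$ at speed $d$. A union bound over the $e^{\gamma d+o(d)}$ subsets proves the lower bound.

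**Upper bound.** By continuity it suffices to attain $(r_0-x)^2+v$ when $0<x<\kappa$, $v<1$ and $x^2/2+J(v)=\gamma$. Keep the examples for which $-\langle\hat y,x_i-\theta_0\rangle$ is within $1$ of $(x/\kappa)\sqrt{2\ell}$. Their number $n'$ satisfies $k\log(n'/k)/d\to J(v)$ in probability. Any $k$ of them have the required component along $\hat y$, up to $o(1)$, and their orthogonal parts remain independent Gaussians.

Condition on the kept indices. Let $N$ count their $k$-subsets whose orthogonal part has squared norm at most $v$. Then $\mathbb EN=e^{o(d)}$.

We split the second moment by overlap, as in [GZ17]. There are at most $e^{(2-q)J(v)d+o(d)}$ pairs with intersection $qk$, uniformly in $q$. Put $b=1/v-1$ and $z=(2-q)b/2$. By Chernoff's bound, both members of such a pair are counted with probability at most
$$
e^{zvd}\big[1+2z+z^2(1-q^2)\big]^{-(d-1)/2}.
$$
Since $(2-q)(1+q)\ge2$, the bracket is at least
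$$
1+(2-q)b+\tfrac12(2-q)(1-q)b^2\ge(1+b)^{2-q}.
$$
The probability is therefore at most $e^{-(2-q)J(v)d+O(1)}$. Hence $\mathbb EN^2\le e^{o(d)}$ and $\mathbb P(N\ge1)\ge e^{-o(d)}$. The smallest orthogonal norm is $1$-Lipschitz in the orthogonal part of $A$, so concentration bounds it by $\sqrt v+o_P(1)$.

**Strict inequality.** Put $\alpha(t)=r_0\exp(-\kappa\int_0^t\rho^{-1})$ and $w=\rho^2-\alpha^2$. Let $\kappa_1=\kappa\alpha/\rho$ and $\kappa_2=\kappa\sqrt w/\rho$. By (2),
$$
\alpha'=-\kappa_1,\qquad w'=1-2\kappa_2\sqrt w,\qquad\kappa_1^2+\kappa_2^2=2\gamma.
$$
Also $w>0$ for $t>0$, and $w/t\to1$ as $t\to0$. With $z=(1-w/t)/\sqrt w$, differentiation gives
$$
\frac d{dt}J(w/t)=\tfrac12\kappa_2^2-\tfrac12(\kappa_2-z)^2.
$$
Thus $x=\int_0^1\kappa_1$ and $v=w(1)$ satisfy $x^2/2+J(v)\le\gamma$ and $(r_0-x)^2+v=\rho_{\rm alg}^2$.

The constraint holds strictly. If $r_0>0$, then $\kappa_1$ is not constant, so $x^2<\int_0^1\kappa_1^2$. If $r_0=0$, then $\kappa_2=\kappa$, while $z\to4\kappa/3$ as $t\to0$. In both cases $v$ can be decreased, so $\rho_{\rm opt}<\rho_{\rm alg}$. ∎

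## 7 Conclusions and Open Questions

When $k\log(n/k)\asymp d$, stable, low-degree and one-pass teachers share one threshold, and batched herding attains it in linear time. We conjecture that it is also the threshold for all polynomial-time teachers.

The exponent $c$ in Theorem 2.1 depends on $\eta$. The dependence comes from (8), where the number of noise scales must be small compared with the number of available observation strengths. It is open whether polynomials of degree $k^{1-c}$ fail at the same threshold for every $c>0$.

We have not treated budgets much larger than $d/\log n$, or learners other than the sample mean. Proposition 3.4 uses only a Gaussian input and a bounded, stable output. It may therefore give sharp low-degree bounds in other problems where the branching argument currently needs concentration of overlaps.
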